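\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\preds}{\mathcal{G}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jet}{\operatorname{jet}}

\title{A Short Proof of the Near-Optimality Certificate for Dispersive Tree Agreements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of differentially flat robots can be coordinated by letting each
robot search a pruned forward tree under common prices. Deshpande,
Edwards, and How showed that sufficiently fine searches of this kind
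certify a lower bound, up to the search resolution, on the cost of
every smooth joint solution with enough input and constraint margin.
Their proof extends an induction from earlier single-robot work and
controls the discontinuous prices through inflated occupancy sets. This
paper gives a shorter, self-contained proof with the same margins and
error term. We first show that, whatever the cost function, the value
of a pruned tree is at most the exact cost of some windows that stay
near the reference solution but need not join up. Every priced
constraint concerns a single window, so the ordinary Lagrangian bound
applies to these windows and yields the certificate. We keep the
original assumptions and state one condition that the original proof
uses tacitly: the commands that realize the dispersion must pass the
tree's test on the flat input. An example shows that the certificate
fails without it.
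\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the guarantee behind dispersive tree agreements,
the multi-robot planning method of Deshpande, Edwards, and
How~\cite{dta}. In that method, a linear program over a pool of
candidate plans puts prices on conflicts, and each robot looks for a
cheaper plan in its own pruned tree of commands. The main
result~\cite[Theorem~2]{dta} turns the outcome of these inexact
searches into a lower bound on the cost of all robust solutions of the
continuous joint problem. We seek a proof that can be checked directly
from the definitions.

The existing proof, the only one we know of, has three layers. It
imports a margin correction lemma and an induction for Lipschitz costs
from the single-robot theory~\cite{dft}. The prices are not Lipschitz,
so it runs the induction again with a stronger hypothesis, in which a
robot is charged for every cell of an inflated occupancy set around its
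reference~\cite[Proposition~4]{dta}. Finally, it redoes the
discretization estimate and the Lagrangian bound for these inflated
sets.

The inflated sets serve to compare what a robot pays with a quantity
defined by its reference. Our observation is that this comparison is
unnecessary. Pruning bounds the value of a tree by the \emph{exact}
priced cost of certain windows near the reference. These windows do not
form a trajectory, but the Lagrangian bound never requires that they
do. They can be used in it as they are.

\smallskip
Our contributions are as follows.

\noindent $\bullet$~\textbf{A tree bound for arbitrary costs.} We bound
the value of a sufficiently fine dispersive tree by the cost of
disconnected windows near any robust reference
(Lemma~\ref{lem:windows}). The proof uses one explicit polynomial and
estimates no cost.

\noindent $\bullet$~\textbf{The certificate in one summation.} Adding
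these bounds over the team gives both parts of
\cite[Theorem~2]{dta} (Theorem~\ref{thm:cert}). No result of
\cite{dta} or \cite{dft} is assumed, and the single-robot guarantee
becomes a special case. The only outside result used is linear
programming duality, in part~(ii).

\smallskip
Both statements require that the smoothness test of the tree does not
reject the approximating commands on account of their flat input. This
is condition~(d) below. It is used without being stated in~\cite{dta},
and Example~\ref{ex:test} shows that it cannot be omitted.

Section~\ref{sec:relwork} credits the ideas we build on.
Section~\ref{sec:problem} fixes the setting, Section~\ref{sec:trees}
treats one tree, and Section~\ref{sec:cert} treats the team.
Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:proofs}
contains the two proofs.

\section{Related Work}
\label{sec:relwork}

The certificate combines two lines of work, which we recall in turn.

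\subsection{Forward Search with Pruning}

Sparse randomized trees~\cite{sst} and generalized label
correcting~\cite{glc} discard a node in favor of a cheaper one nearby.
Sparse trees are analyzed by following a chain of balls along a
reference trajectory~\cite{sst}. Moncton and Frew~\cite{moncton}
observe that it suffices to keep a cheap node in each ball, even if the
path to that node strays from the reference. For flat systems,
Deshpande and How~\cite{dft} obtain deterministic bounds by spending
spare control authority to return to the reference within every window.

The proof of Lemma~\ref{lem:windows} uses this chain of nodes, and
takes the return to the reference from~\cite{dft}, as recalled
in~\cite{dta}. We realize the return by a polynomial in the flat
output, a standard use of flatness~\cite{fliess}. Our change is to keep
the discarded windows in the conclusion and leave their costs
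unestimated.

\subsection{Lagrangian Bounds in Column Generation}

The dual objective of a restricted master, plus the optimal values of
the pricing problems, is a classical lower bound~\cite{dw,ld}. Column
generation has been applied to robots on space-time graphs, for
instance in~\cite{haghani}. The extension to pruned trees and
continuous references is due to~\cite{dta}, as is the triangle
inequality that we use to exclude forbidden
tuples~\cite[Lemma~1(b)]{dta}.

\section{Problem Formulation}
\label{sec:problem}

We use the flat form of the problem in~\cite{dta}. There are $N$ agents
and a horizon $T\in\mathbb{N}$, divided into \emph{windows} $[k,k+1]$,
$0\le k<T$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|_k$
for its supremum over $[k,k+1]$.

\subsection{Flat Dynamics}

Each agent has its own system $\dot x=f(x,u)$, input set $U$, initial
state $x_{\mathrm{init}}$, and constants $M,\varepsilon,L_\Psi>0$. We
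omit the agent index when only one agent is involved.

\smallskip
\noindent (a) \textbf{Regularity:} The set $U$ is compact, and a
control with values in $U$ generates a unique trajectory from any
state.

\smallskip
\noindent (b) \textbf{Flatness:} There is an output
$z=(z_1,\dots,z_d)$ with indices $R=(r_1,\dots,r_d)$, whose \emph{jet}
and \emph{flat input} are
\[
  \jet z:=\bigl(z_l^{(n)}\bigr)_{1\le l\le d,\ 0\le n<r_l},
  \qquad z^{(R)}:=\bigl(z_l^{(r_l)}\bigr)_{1\le l\le d}.
\]
Along trajectories, the jet is a function of the state,
$x=\Psi_x(\jet z)$, and $u=\Psi_u(\jet z,z^{(R)})$. Conversely, let $z$
be a curve on an interval, with $z_l\in W^{r_l,\infty}$, whose
\emph{induced control} $\Psi_u(\jet z,z^{(R)})$ lies in $U$ a.e. Then
this control generates the output $z$ from the state that $\Psi_x$
assigns to the initial jet.

\smallskip
\noindent (c) \textbf{Lipschitz input map:} Call $z$, and its jet
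curve, \emph{$M$-smooth} if $|z_l^{(n)}|\le M$ a.e.\ for all $l$ and
$1\le n\le r_l$. The map $\Psi_u$ is defined and $L_\Psi$-Lipschitz on
the values $(\jet z,z^{(R)})$ of $2M$-smooth curves, and
$\varepsilon\le L_\Psi M$.

\smallskip
Let $U^\varepsilon$ be the set of inputs whose closed
$\varepsilon$-ball lies in $U$. Let $\U^\varepsilon_M(x)$ be the class
of controls that take values in $U^\varepsilon$ a.e.\ and generate an
$M$-smooth output from $x$.

\subsection{Costs and Predicates}

The team minimizes a cost $\Phi$ of its jet curves
$\zeta^i=\jet z^i$, subject to all predicates being nonnegative. A
functional with subscript $k$ reads only the window $[k,k+1]$ of its
argument, and its Lipschitz constant refers to $\|\cdot\|_k$.

\smallskip
\noindent (i) \textbf{Cost:} For weights $\alpha_{\ell i}\ge0$ and
$L_\varrho$-Lipschitz stage costs $\varrho^i_k$,
\[
  \Phi(\zeta^1,\dots,\zeta^N)
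  =\max_{1\le\ell\le L}\sum_i\alpha_{\ell i}J_i(\zeta^i),
  \qquad J_i=\sum_{k=0}^{T-1}\varrho^i_k .
\]
We put $L_J:=TL_\varrho$ and
$L_\Phi:=\max_\ell\sum_i\alpha_{\ell i}L_J$.

\smallskip
\noindent (ii) \textbf{Individual predicates:} Each $g\in\preds_i$ is
of the form $g=\min_k g_k$, with every $g_k$ being
$L_\preds$-Lipschitz.

\smallskip
\noindent (iii) \textbf{Joint predicates:} For a group $e$ of agents,
each $g\in\preds_e$ is of the form
\[
  g\bigl((\zeta^j)_{j\in e}\bigr)
  =\min_{t\in[0,T]}H_t\bigl((\zeta^j(t))_{j\in e}\bigr),
\]
with every $H_t$ being $L_\preds$-Lipschitz in the maximum norm.

\section{Dispersive Trees and Disconnected Windows}
\label{sec:trees}

This section concerns one agent, with individual predicates $\preds$.
We recall the trees of~\cite[Definition~2]{dta}, allowing any window
costs.

\begin{definition}[Dispersive commands and trees]
\label{def:tree}
(i) A \emph{command} assigns to each state a $U$-valued control of unit
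duration. A finite set $\A$ of commands is \emph{$\delta$-dispersive}
if, for every state $x$ and every $u\in\U^{\varepsilon/2}_{2M}(x)$ of
unit duration, some command generates from $x$ a jet curve uniformly
within $\delta$ of the one generated by $u$.

\smallskip
\noindent (ii) Fix a real root label $\Sigma_0$ and arbitrary window
costs $\varphi_k$ with values in $(-\infty,\infty]$. If the sequence
$\ba\in\A^k$ generates the jet curve $\gamma$ from
$x_{\mathrm{init}}$, its \emph{label} is
$\Sigma(\ba):=\Sigma_0+\sum_{j<k}\varphi_j(\gamma)$.

\smallskip
\noindent (iii) The \emph{dispersive tree} with pruning radius $s$ has
levels $V_0,\dots,V_T$, where $V_0$ holds the empty sequence. An
extension of a node of $V_k$ by one command is a \emph{candidate} if
its new window is $2M$-smooth and has $g_k\ge0$ for all $g\in\preds$.
The candidates are grouped by the cell that contains their terminal jet
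in a cubical grid of side $s$. The level $V_{k+1}$ keeps one candidate
of least label from each group.
\end{definition}

The smoothness test involves the flat input, whereas dispersion
controls only the jet. We therefore state the following condition.

\smallskip
\noindent (d) \textbf{Flat-input test:} The approximating command in
Definition~\ref{def:tree}(i) can be chosen with $|z^{(R)}|\le2M$ a.e.

\smallskip
The proof of \cite[Proposition~4]{dta} uses such a bound when it takes
the approximating window to be $2M$-smooth. The lattice commands of
\cite[Theorem~5.8]{dft}, built for the $2M$-smooth class, satisfy it by
construction. If the tree is instead understood to leave the flat input
out of its test, our proofs hold without~(d).

\begin{example}[Condition (d) cannot be omitted]
\label{ex:test}
Take $\dot x=u$, $z=x$, $U=[-3,3]$, $x_{\mathrm{init}}=0$, and
$T=M=\varepsilon=L_\Psi=1$, with no predicates and the cost
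$|x(1)-1|$. The control $u\equiv1$ lies in $\U^\varepsilon_M(0)$ and
costs $0$. Let $\A$ consist of $u\equiv0$ and all controls that are
constant, equal to $\pm3$, on each of $n$ equal subintervals. Choosing
each sign against the current error tracks any $2$-smooth output to
within $5/n$, so $\A$ is $(5/n)$-dispersive. Only $u\equiv0$ passes the
smoothness test, and it costs $1$. The gap thus stays $1$ as
$\delta,s\to0$, although the certificate for $N=1$ would bound it by a
multiple of $\delta+s$.
\end{example}

Next we fix the two constants of the certificate, which \cite{dta}
asserts to exist without giving their values. For a jet
$\Delta=(\Delta_{l,n})$, define the curve $p_\Delta$ by
\[
  p_{\Delta,l}(t):=(1-t^{r_l})^{r_l}
  \sum_{n<r_l}\Delta_{l,n}\frac{t^n}{n!}.
\]
The first factor is $1+O(t^{r_l})$ at $t=0$ and has a zero of order
$r_l$ at $t=1$. Moreover, $p_\Delta$ is linear in $\Delta$. Hence, for
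some $C_B\ge1$ that depends only on $R$,
\begin{equation}
\label{eq:poly}
\begin{gathered}
  \jet p_\Delta(0)=\Delta,\qquad \jet p_\Delta(1)=0,\\
  \bigl|\bigl(\jet p_\Delta,\,p_\Delta^{(R)}\bigr)\bigr|
  \le C_B|\Delta|\quad\text{on }[0,1].
\end{gathered}
\end{equation}
We set $c_B:=1/(2L_\Psi C_B)$. Neither constant depends on the horizon.
Only \eqref{eq:poly} is used below, so any other curves satisfying it,
with their own $C_B$, would serve as well.

\begin{lemma}
\label{lem:windows}
Assume \textup{(a)--(d)} and \textup{(ii)}. Let $\A$ be
$\delta$-dispersive, with $\delta+s\le c_B\varepsilon$, and let
$\rho\ge(C_B+1)(\delta+s)$. Let $\zeta=\jet z$ be generated on $[0,T]$
by a control $u\in\U^\varepsilon_M(x_{\mathrm{init}})$, with
$g(\zeta)\ge L_\preds\rho$ for all $g\in\preds$. Then, for any window
costs, there are a node $\ba\in V_T$ and jet curves $\gamma_k$ on
$[k,k+1]$, $0\le k<T$, such that
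\[
  \|\gamma_k-\zeta\|_k\le\rho,
  \qquad
  \Sigma(\ba)\le\Sigma_0+\sum_{k=0}^{T-1}\varphi_k(\gamma_k).
\]
\end{lemma}

The curve $\gamma_{k+1}$ need not start where $\gamma_k$ ends, and
neither curve need survive in the tree.

\section{Certificate for Near-Optimal Coordination}
\label{sec:cert}

We now return to the team. We recall the prices of~\cite{dta} and then
state the certificate.

\subsection{Occupancy Rows and Prices}

Partition the jet space of each agent into cells of diameter at most
$S$, and split each window into closed \emph{substeps} of length $h$,
where $1/h\in\mathbb{N}$. A \emph{row} $r=(g,I,\kappa)$ consists of a
joint predicate $g\in\preds_e$, a substep $I$, and a tuple of cells
$\kappa=(\kappa_j)_{j\in e}$ that is \emph{forbidden}, meaning that
\begin{equation}
\label{eq:forbidden}
  H_t\bigl((\xi_j)_{j\in e}\bigr)<0
  \quad\text{for some }t\in I\text{ and }\xi_j\in\kappa_j .
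\end{equation}
Put $b_r:=|e|-1$. For a jet curve $\gamma$ of agent $i$, put
$\chi^i_r(\gamma):=1$ if $i\in e$ and $\gamma$ visits $\kappa_i$ during
$I$, and $\chi^i_r(\gamma):=0$ otherwise. Let $\res_k$ be the set of
rows with $I\subseteq[k,k+1]$. Each row lies in exactly one $\res_k$.

A \emph{pool} $Q$ is a set of pairs $(i,\ba)$ with $\ba\in\A_i^T$. We
identify a sequence with its jet curve. The \emph{restricted master}
minimizes $\vartheta+P\sum_r\sigma_r$, for a fixed $P>0$, over
$\vartheta\in\R$, $\lambda\in\R^Q_{\ge0}$, and $\sigma\ge0$, subject to
\[
\begin{aligned}
  &\textstyle\sum_{(i,\ba)\in Q}\alpha_{\ell i}J_i(\ba)\lambda_{i,\ba}
    \le\vartheta &&\forall\,\ell,\\
  &\textstyle\sum_{\ba:(i,\ba)\in Q}\lambda_{i,\ba}=1 &&\forall\,i,\\
  &g(\ba)\,\lambda_{i,\ba}\ge0
    &&\forall\,(i,\ba)\in Q,\ g\in\preds_i,\\
  &\textstyle\sum_{(i,\ba)\in Q}\chi^i_r(\ba)\lambda_{i,\ba}
    \le b_r+\sigma_r &&\forall\,r.
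\end{aligned}
\]
Its value is $\mathrm{LP}(Q)$. Its dual $\mathrm{DP}(Q)$ has
multipliers $(\beta,\pi,\nu,\mu)$ for these four blocks and the
objective $\one^\top\pi-b^\top\mu$.\footnote{There may be infinitely
many rows. They take finitely many distinct forms over the finite pool,
so merging equal rows gives a finite linear program. Dual solutions are
understood to have $b^\top\mu<\infty$, and all our sums over rows have
nonnegative terms.} Of the dual constraints we need only
\begin{equation}
\label{eq:signs}
  \beta\ge0,\qquad\one^\top\beta=1,\qquad\mu\ge0 .
\end{equation}

Let $w_i:=\sum_\ell\beta_\ell\alpha_{\ell i}\ge0$. The \emph{priced
tree} of agent $i$ is its dispersive tree with root label $-\pi_i$ and
window costs
\begin{equation}
\label{eq:priced}
  \varphi^i_k(\gamma):=w_i\,\varrho^i_k(\gamma)
  +\sum_{r\in\res_k}\mu_r\,\chi^i_r(\gamma).
\end{equation}
The labels are then the priced running costs of~\cite{dta}, where the
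last sum is grouped by cell and called the rent. Let $\hat J_i$ be the
least label at depth $T$.

\subsection{The Certificate}

Let each agent $i$ have a $\delta_i$-dispersive command set $\A_i$ and
a pruning radius $s_i$ with $\delta_i+s_i\le c_{B,i}\varepsilon_i$. Put
\[
  M:=\max_iM_i,\qquad
  \rho:=\max_i\,(C_{B,i}+1)(\delta_i+s_i).
\]

\begin{theorem}[{Certificate of \cite[Theorem~2]{dta}}]
\label{thm:cert}
Assume \textup{(a)--(d)} for every agent, \textup{(i)--(iii)} of
Section~\ref{sec:problem}, and the resolutions above. Let
$(\beta,\pi,\nu,\mu)$ be feasible for $\mathrm{DP}(Q)$. Let
$\zeta^1,\dots,\zeta^N$ be the jet curves of controls
$u^i\in\U^{\varepsilon_i}_{M_i}(x^i_{\mathrm{init}})$, with
\[
\begin{aligned}
  g(\zeta^i)&\ge L_\preds\,\rho
    &&\forall\,g\in\preds_i,\ \forall\,i,\\
  g\bigl((\zeta^j)_{j\in e}\bigr)&\ge L_\preds(\rho+S+Mh)
    &&\forall\,g\in\preds_e,\ \forall\,e.
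\end{aligned}
\]

\noindent (i) Every priced tree reaches depth $T$, and
\[
  \one^\top\pi-b^\top\mu+\sum_i\hat J_i
  \le\Phi(\zeta^1,\dots,\zeta^N)+L_\Phi\rho .
\]

\noindent (ii) For an optimal dual solution,
\[
  \mathrm{LP}(Q)+\sum_i\hat J_i
  \le\Phi(\zeta^1,\dots,\zeta^N)+L_\Phi\rho .
\]
If also $\hat J_i\ge0$ for every $i$, the same upper bound holds for
$\mathrm{LP}(Q)$ alone.
\end{theorem}

\begin{remark}
(i) The proof of part~(i) works for any multipliers satisfying
\eqref{eq:signs}. With one agent, $\Phi=J_1$, and no rows, it gives the
single-agent guarantee \cite[Theorem~1]{dta}, under~(d) and with the
same $c_B$ and $C_B$.

\smallskip
\noindent (ii) At quiescence, the dual solution is optimal and all
$\hat J_i\ge0$. An agreement of cost $\mathrm{LP}(Q)+\Gamma$ then
exceeds the cost of any reference in Theorem~\ref{thm:cert} by at most
$\Gamma+L_\Phi\rho$. This is the bound in
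\cite[Proposition~5(ii)]{dta}.

\smallskip
\noindent (iii) The Lipschitz property of the stage costs is used only
to write $\varrho^i_k(\gamma)\le\varrho^i_k(\zeta^i)+L_\varrho\rho$ for
$\|\gamma-\zeta^i\|_k\le\rho$. If arbitrary real stage costs are at
most $B^i_k$ on these curves, the same proof gives the theorem with the
right side $\max_\ell\sum_{i,k}\alpha_{\ell i}B^i_k$. This covers the
discontinuous arrival cost treated in \cite[Remark~2]{dta}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We obtained the certificate for dispersive tree agreements by applying
the ordinary Lagrangian bound to disconnected windows near the
reference. No price is compared between two curves, so the
discontinuity of the prices needs no separate treatment. The scope of
the guarantee is unchanged. It refers to smooth references with
margins, relies on the flat-input condition~(d), and bounds neither the
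integrality gap nor the time needed to reach quiescence.

\appendices
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:windows}}

Put $\eta:=\delta+s$. The choice of $c_B$ and assumption~(c) give
\begin{equation}
\label{eq:small}
  \delta\le C_B\eta\le\frac{\varepsilon}{2L_\Psi}\le\frac M2 .
\end{equation}
Call a node of $V_k$ \emph{near} if its terminal jet is within $\eta$
of $\zeta(k)$. The root is near. Given a near node $\ba\in V_k$ with
$k<T$, we find a curve $\gamma_k$ and a near node $\ba'\in V_{k+1}$
with
\begin{equation}
\label{eq:step}
  \|\gamma_k-\zeta\|_k\le\rho,\qquad
  \Sigma(\ba')\le\Sigma(\ba)+\varphi_k(\gamma_k).
\end{equation}
Doing so $T$ times proves the lemma.

Let $\ba$ end at the state $x$ with the jet $\zeta(k)+\Delta$, where
$|\Delta|\le\eta$, and put
\[
  y(t):=z(t)+p_\Delta(t-k),\qquad t\in[k,k+1].
\]
By \eqref{eq:poly}, $\jet y$ runs from $\zeta(k)+\Delta$ to
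$\zeta(k+1)$, and $(\jet y,y^{(R)})$ stays within $C_B\eta$ of
$(\jet z,z^{(R)})$. By \eqref{eq:small} and~(c), $y$ is $2M$-smooth and
its induced control is within $\varepsilon/2$ of $u$ a.e. By~(b), $y$
is therefore the output of a control in $\U^{\varepsilon/2}_{2M}(x)$.
Dispersion gives a command $a$, chosen as in~(d), whose jet curve
$\gamma_k$ from $x$ has $\|\gamma_k-\jet y\|_k\le\delta$. Hence
\[
  \|\gamma_k-\zeta\|_k\le C_B\eta+\delta\le\min\{\rho,M\}.
\]

The bound $\rho$ gives $g_k(\gamma_k)\ge g(\zeta)-L_\preds\rho\ge0$ for
all $g\in\preds$. The bound $M$ shows that the derivatives of orders
$1,\dots,r_l-1$ along $\gamma_k$ are at most $2M$ in absolute value,
and (d) covers the order $r_l$. Thus $(\ba,a)$ is a candidate. Its
label is $\Sigma(\ba)+\varphi_k(\gamma_k)$, and it ends within $\delta$
of $\jet y(k+1)=\zeta(k+1)$. The node $\ba'$ kept in its cell has no
larger label and ends within $\delta+s$ of $\zeta(k+1)$. It is
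therefore near and satisfies \eqref{eq:step}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:cert}}

Apply Lemma~\ref{lem:windows} to the priced tree of each agent $i$. The
tree reaches depth $T$, and there are curves $\gamma^i_k$ with
\begin{equation}
\label{eq:agent}
  \|\gamma^i_k-\zeta^i\|_k\le\rho,\qquad
  \hat J_i+\pi_i\le\sum_k\varphi^i_k(\gamma^i_k).
\end{equation}
These curves satisfy every row:
\begin{equation}
\label{eq:row}
  \sum_i\chi^i_r(\gamma^i_k)\le b_r
  \qquad\text{for all }r=(g,I,\kappa)\in\res_k .
\end{equation}
Otherwise, every member $j$ of the group has
$\gamma^j_k(t_j)\in\kappa_j$ at some $t_j\in I$. Take $t$ and $\xi_j$
from \eqref{eq:forbidden}. The curve $\zeta^j$ is $M$-Lipschitz in
time, so passing through $\gamma^j_k(t_j)$ and $\zeta^j(t_j)$ gives
$|\xi_j-\zeta^j(t)|\le S+\rho+Mh$. The joint margin then forces
$H_t((\xi_j)_{j\in e})\ge0$, contrary to \eqref{eq:forbidden}.

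Now sum \eqref{eq:agent} over $i$ and insert \eqref{eq:priced}:
\[
\begin{aligned}
  \sum_i(\hat J_i+\pi_i)
  &\le\sum_{i,k}w_i\varrho^i_k(\gamma^i_k)
    +\sum_k\sum_{r\in\res_k}\mu_r\sum_i\chi^i_r(\gamma^i_k)\\
  &\le\sum_\ell\beta_\ell\sum_i\alpha_{\ell i}
    \bigl(J_i(\zeta^i)+L_J\rho\bigr)+b^\top\mu\\
  &\le\Phi(\zeta^1,\dots,\zeta^N)+L_\Phi\rho+b^\top\mu .
\end{aligned}
\]
The second line uses the Lipschitz stage costs, \eqref{eq:row}, and
$w_i,\mu_r\ge0$. The third uses that $\beta$ is a probability vector.
This proves~(i).

For~(ii), the objective of an optimal dual solution of a linear program
equals the primal optimal value~\cite[Theorem~4.4]{bt}, so
$\one^\top\pi-b^\top\mu=\mathrm{LP}(Q)$. The last assertion follows by
dropping the nonnegative terms $\hat J_i$. \hfill$\square$

\end{document}
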